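\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Optimal Rates for Loops and Limits\\ with Self-Tuning Randomized Telescopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex objectives which are available only through a convergent sequence of approximations, the $n$th of which costs $n$ units to evaluate.
Beatson and Adams showed that randomized telescope (RT) gradient estimators reach error $\mathcal{O}(B^{-1/2})$ with budget $B$, provided the sequence converges at a known and sufficiently fast rate.
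We give one algorithm which is told nothing about the rate of convergence, the smoothness of the objective, or the budget.
We prove that it is minimax optimal for every rate of convergence and every modulus of continuity of the gradient at once, up to absolute constants in error and in expected compute.
The matching lower bound holds for all randomized algorithms, including those which know the problem class.
Wherever the earlier theorem gives a horizon-independent $\mathcal{O}(B^{-1/2})$, the new algorithm has error $o(B^{-1/2})$.
For smooth objectives with geometrically convergent approximations its error is $\mathcal{O}(B^{-2}\log^2 B)$.
\end{abstract}

\section{Introduction}
An unrolled training loop, a recurrent network and a differential equation solver each define a loss which becomes more accurate as more steps are run.
Optimizing such a loss means solving
\[
\min_{\theta\in\cK}\cL(\theta),\qquad \cL(\theta)=\lim_{n\to\infty}\cL_n(\theta),
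\]
where evaluating $\cL_n$ and its gradient $G_n$ at one point costs $n$.
We measure convergence by a summable \emph{profile} $\psi$ which bounds the differences $\Delta_n=G_n-G_{n-1}$, with $G_0=0$:
\begin{equation}\label{eq:psi}
\|\Delta_n(\theta)\|\le\psi_n\qquad\text{for all }\theta\in\cK .
\end{equation}
Norms are Euclidean, and $G=\lim_n G_n$.
A loop with finite horizon $H$ has $\psi_n=0$ for $n>H$.

Beatson and Adams \cite{ba} proposed sampling the differences $\Delta_n$ at random.
Their Theorems 4.1--4.3 show that for convex $\cL$ this gives error $\mathcal{O}(B^{-1/2})$ with budget $B$, independently of $H$, if $\psi_n$ decays geometrically or like $n^{-p}$ with $p>3/2$.
Paing and Jacot \cite{pj} recently obtained faster rates for smooth objectives and polynomial profiles.
Both methods are tuned to the profile, and the second is also tuned to the smoothness.
A user rarely knows either.
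They are also hard to estimate: \eqref{eq:psi} concerns all of $\cK$, and a cheap approximation can be accurate at every point tested so far and badly wrong at the next.

We show that this knowledge is unnecessary.
We determine the optimal error for every profile and every modulus of continuity of $G$, and we construct a \emph{self-tuning} randomized telescope which attains all of these optima simultaneously.
It loses no logarithmic factor and needs no regularity of $\psi$.

Section 2 introduces the estimator and its origins.
Section 3 fixes the optimization model and reviews related work.
Section 4 states the upper and lower bounds.
Section 5 explains how the algorithm tunes itself.
Section 6 lists limitations, and Section 7 concludes.
Pseudocode is in Appendix A and proofs are in Appendix B.

\section{Randomized truncation with unknown scales}
We first describe an estimator which learns the sizes of the differences while using them, and then trace its ingredients.

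\subsection{Clipped telescope estimators}
We group the sequence into \emph{levels}:
\[
\bar G_k=G_{2^k},\qquad \bar\Delta_k=\bar G_k-\bar G_{k-1},\qquad
a_k=\sum_{2^{k-1}<n\le 2^k}\psi_n,\qquad \tau_k=\sum_{j>k}a_j .
\]
Thus $\|\bar\Delta_k\|\le a_k$ and $\|G-\bar G_k\|\le\tau_k$.
Fix a point $\theta$, a working level $m$ and a top level $J$.
For each $k$ we keep a \emph{record} $r_k$, the largest norm of $\bar\Delta_k$ observed so far.
We draw independent coins $\xi_k\sim\mathrm{Bernoulli}(q_k)$ and estimate the truncation error $G(\theta)-\bar G_m(\theta)$ by
\begin{equation}\label{eq:est}
\hat X=\sum_{k=m+1}^J\frac{\xi_k}{q_k}\,\mathrm{clip}\big(\bar\Delta_k(\theta),r_k\big),
\end{equation}
where $\mathrm{clip}(\cdot,r)$ projects onto the ball of radius $r$ about the origin.
Afterwards, for each $k$ with $\xi_k=1$, we replace $r_k$ by $\max\{r_k,\|\bar\Delta_k(\theta)\|\}$.

\begin{proposition}\label{prop:est}
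\textbf{Bias and variance of clipped telescopes.}
Let $e_k=(\|\bar\Delta_k(\theta)\|-r_k)_+$. With sums over $m<k\le J$,
\[
\|\E\hat X-(G-\bar G_m)(\theta)\|\le\tau_J+\sum_k e_k,\qquad
\|\E\hat X\|\le\sum_k r_k,\qquad
\E\|\hat X-\E\hat X\|^2\le\sum_{k:\,q_k<1}\frac{r_k^2}{q_k}.
\]
The update increases $r_k$ by exactly $\xi_ke_k$.
\end{proposition}

The variance is therefore controlled by quantities we know.
The bias is unknown, but it cannot persist without raising a record.

\subsection{Origins of the estimator}
Randomized truncation goes back to von Neumann and Ulam; see \cite{ba} for its history and \cite{mcleish,rg} for modern treatments.
Geometrically spaced levels, sampled in proportion to size divided by the square root of cost, come from multilevel Monte Carlo \cite{giles}.
The same allocation appears in Theorem 5.2 of \cite{ba}, and for finite sums with known gradient bounds in \cite{mohri}.
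A deterministic prefix followed by independently sampled corrections is the form used in \cite{pj}.
Clipping at the largest norm seen so far is a device of Cutkosky \cite{cutkosky}, who applies it when every gradient is observed.

\section{Optimizing limits without prior knowledge}
\subsection{The model}
Let $\cK\subset\mathbb{R}^d$ be compact and convex with diameter at most $D$.
On an open convex set containing $\cK$, each $\cL_n$ is differentiable, and $\cL$ is convex and differentiable with gradient $G$.
A \emph{modulus} is a nonnegative, nondecreasing, concave function $\omega$ on $[0,\infty)$.
The class $\mathcal{P}(\psi,\omega)$ consists of the problems which satisfy \eqref{eq:psi} and
\begin{equation}\label{eq:omega}
\|G(\theta)-G(\theta')\|\le\omega(\|\theta-\theta'\|)\qquad\text{for all }\theta,\theta'\in\cK .
\end{equation}
Condition \eqref{eq:omega} adds no assumption to those of \cite{ba}, since the constant $2\sum_n\psi_n$ is always a valid modulus.
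The approximations $\cL_n$ need not be convex or smooth.

An algorithm knows $\cK$ and $D$.
It may query any $\theta\in\cK$ and $n\ge1$, paying $n$ to receive $\cL_n(\theta)$ and $G_n(\theta)$.
Its \emph{compute} is the total paid.
We judge an output by its instantaneous regret $R(\theta)=\cL(\theta)-\min_\cK\cL$.

\subsection{Related work in optimization}
Beatson and Adams \cite{ba} also give a procedure for tuning their estimator online, but their convergence theorem covers only fixed estimators.
Hu et al.\ \cite{hu21,hu24} analyze multilevel gradient methods for stochastic oracles whose bias, variance and cost follow given power laws.
Van Dessel and Glineur \cite{vdg} optimize deterministic accuracy schedules under a known cost model.

The closest work is that of Paing and Jacot \cite{pj}.
They treat unconstrained smooth convex problems in which gradient accuracy $\delta$ costs $\delta^{-\gamma}$, which corresponds to $\psi_n=cn^{-p}$ with $\gamma=1/(p-1)$.
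With known parameters, they reach error $\epsilon$ at expected cost of order $\epsilon^{-\gamma}$ for $\gamma>2$, $\epsilon^{-2}\log^2(1/\epsilon)$ for $\gamma=2$, and $\epsilon^{-(2+3\gamma)/4}$ for $\gamma<2$.
Their lower bound $\epsilon^{-\gamma}$ matches in the first case only.
In our constrained setting we recover all three rates without knowing the parameters, and we prove that the other two are optimal as well.

Several forms of adaptivity are known separately.
Universal gradient methods adapt to smoothness for a given oracle \cite{nesterov,kavis,rodomanov}.
Sampling probabilities for finite sums can be learned online \cite{borsos}.
Dorfman and Levy \cite{dl} combine a fixed multilevel distribution with adaptive step sizes to handle an unknown mixing time.
Fiegel et al.\ \cite{fiegel} adapt to an unknown relation between cost and bias in derivative-free global optimization.
Here the working level, the sampling probabilities and the step sizes must all be learned together.

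\section{Convergence rates without tuning}
The following quantity governs the problem.
For a budget $B$, let
\begin{equation}\label{eq:rate}
\cR_{\psi,\omega}(B)=D\min_{N\in\{0,1,\dots,B\}}\left\{\sqrt{\frac NB}\;\omega\!\left(D\Big(\frac NB\Big)^{3/2}\right)+\sum_{n>N}\psi_n\min\Big\{1,\sqrt{\frac nB}\Big\}\right\}.
\end{equation}
The first term is the error of an accelerated method given $B/N$ exact gradients.
The second is the price of sampling the differences beyond $N$.

\begin{theorem}\label{thm:upper}
\textbf{One algorithm for every profile and modulus.}
There is an absolute constant $C$ with the following property.
Algorithm 1, given only $\cK$ and $D$, produces points $\theta_0,\theta_1,\dots$ in $\cK$.
For every summable $\psi$, every modulus $\omega$, every problem in $\mathcal{P}(\psi,\omega)$ and every $B=2^J$, the expected compute spent up to $\theta_J$ is at most $CB$, and
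\[
\E R(\theta_J)\le C\,\cR_{\psi,\omega}(B).
\]
\end{theorem}

Knowing $\psi$, $\omega$ and $B$ would improve only the constants.

\begin{theorem}\label{thm:lower}
\textbf{Matching lower bound.}
There is an absolute constant $c>0$ with the following property.
For every summable $\psi$, modulus $\omega$, $D>0$ and $B=2^J$, there is a compact convex set $\cK$ of diameter at most $D$ such that every randomized algorithm whose expected compute is at most $B/2$ throughout $\mathcal{P}(\psi,\omega)$ has expected regret at least $c\,\cR_{\psi,\omega}(B)$ on some problem in that class.
In this problem every $\cL_n$ is convex.
\end{theorem}

Evaluating \eqref{eq:rate} gives explicit rates.

\begin{corollary}\label{cor}
\textbf{Rates for loops and limits.}
\begin{enumerate}
\item[(i)] With no restriction on smoothness, the optimal dimension-free rate is $D\sum_n\psi_n\min\{1,\sqrt{n/B}\}$, and Algorithm 1 attains it.
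It is $\mathcal{O}(B^{-1/2})$ if and only if $\sum_n\psi_n\sqrt n<\infty$.
\item[(ii)] On each fixed problem with $\sum_n\psi_n\sqrt n<\infty$, Algorithm 1 has $\E R(\theta_J)=o(B^{-1/2})$.
\item[(iii)] If $\omega(t)=Mt^\nu$ with $M>0$ and $0<\nu\le1$, the optimal rates, all attained by Algorithm 1, are as follows, up to factors independent of $B$.
\end{enumerate}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Profile $\psi_n$ & General $\nu$ & Smooth case $\nu=1$\\
\midrule
$cn^{-p}$, $1<p<3/2$ & $B^{-(p-1)}$ & $B^{-(p-1)}$\\
$cn^{-3/2}$ & $B^{-1/2}\log B$ & $B^{-1/2}\log B$\\
$cn^{-p}$, $p>3/2$ & $B^{-\frac{(p-1)(1+3\nu)}{2(p-1)+3\nu}}$ & $B^{-\frac{4(p-1)}{2p+1}}$\\
$c\rho^n$, $0<\rho<1$ & $(B^{-1}\log B)^{\frac{1+3\nu}{2}}$ & $B^{-2}\log^2B$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Part (ii) covers every problem for which \cite{ba} obtain a horizon-independent bound.
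It is consistent with part (i) because the hardest problem changes with $B$.

\section{Self-tuning RT estimators}
From here on we take $D=1$.
This loses nothing: rescaling $\theta$ replaces $\psi$ by $D\psi$ and $\omega(t)$ by $D\omega(Dt)$.
The algorithm runs in stages $J=0,1,\dots$, each starting from the output of the last.
In stage $J$ we write $h_k=2^{k-J}$ for the share of the budget $2^J$ used by one evaluation at level $k$.

\subsection{Choosing the working level}
A stage maintains a tolerance $\delta$ and a working level $m$.
It can afford about $1/h_m$ steps at this level, so it can average away gradient errors of size $\Gamma=\delta/\sqrt{h_m}$.
Each step couples a projected gradient step with an online gradient step, as in linear coupling \cite{azo}.
It is subject to a relative error test in the style of \cite{ms}, with additive slack as in \cite{nesterov}.

A failed test suggests taking more steps at a cheaper level.
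However, the rapid change in $\bar G_m$ which caused the failure might be truncation error, which calls for the opposite response.
We therefore \emph{audit} the two points at higher levels, and lower $m$ only if the change persists.
If it does not persist, or if the records or certain running sums grow too large, we raise $\delta$ and restart.

\subsection{Limiting the damage from cheap levels}
The bound \eqref{eq:rate} does not depend on $\psi_1,\dots,\psi_N$.
Cheap levels may therefore be wrong by an arbitrary amount at a few iterates, and sampling will sometimes miss this.
We handle it by monitoring an accuracy certificate in the sense of \cite{nor}: a bound on a sum of terms $h\ip{\hat v}{x-u}$, where $\hat v$ estimates the gradient at $x$ plus a normal vector to $\cK$.
The analysis can delete a corrupted term at price $h\|\hat v\|$, however wrong that term is.
The projected gradient steps keep $\hat v$ of order $\Gamma$ on average, the audits keep $\Gamma$ small, and steps with large vectors are sampled more often.

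\subsection{Controlling the number of restarts}
Every restart permits a new burst of large vectors, and sampling all such bursts would be too expensive.
A stage therefore makes two passes.
The first allows only summably small bursts, at the price of a loose tolerance.
Either its output is already good enough, or it gives the second pass a starting tolerance from which few restarts are possible.

\begin{theorem}\label{thm:stage}
\textbf{Progress in one stage.}
For any problem in $\mathcal{P}(\psi,\omega)$ and any $\ell\in\{0,\dots,J\}$, let
\[
U=\sqrt{h_\ell}\;\omega(h_\ell^{3/2})+\sum_{k>\ell}a_k\min\{1,\sqrt{h_k}\}.
\]
Stage $J$, started at $x_0$, has expected compute at most $C2^J$, and its output has expected regret at most $R(x_0)/8+CU$.
Here $C$ is absolute. When $\ell=J$ the term $R(x_0)/8$ can be omitted.
\end{theorem}

\section{Limitations and future work}
\textbf{Constants.}
Our constants are large and were chosen to shorten the proofs.
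We have run no experiments and make no claim about practical speed.

\textbf{Noisy gradients.}
As in the convergence analysis of \cite{ba}, the differences obey a uniform bound, and we take each $G_n$ to be deterministic.
Minibatch noise would require different tests and records.

\textbf{Cost model.}
We bound compute in expectation.
We do not charge for projections onto $\cK$ or for the one linear minimization in each stage.

\textbf{Further structure.}
The lower bound uses a dimension which grows with $B$.
Low dimension, strong convexity, or smoothness of the differences may allow faster rates.

\section{Conclusion}
We identified the optimal error for minimizing a convex limit of increasingly costly approximations, for every profile and modulus.
A single randomized telescope method attains it up to absolute constants without being told either one.

\appendix
\section{Algorithm pseudocode}
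Recall that $D=1$ and $h_k=2^{k-J}$.
We write $\Pi$ for projection onto $\cK$.
The number $K\ge400$ is an absolute constant, fixed at the end of Appendix B.

\paragraph{Algorithm 1: Optimization with self-tuning telescopes.}
Choose any $\theta_{-1}\in\cK$. For $J=0,1,2,\dots$, set $\theta_J=\mathrm{stage}(J,\theta_{J-1})$.

\paragraph{Algorithm 2: $\mathrm{stage}(J,x_0)$.}
\begin{enumerate}
\item Compute a probe point $x_{\rm pr}\in\arg\min_{u\in\cK}\ip{\bar G_J(x_0)}{u}$ and $F=\|\bar G_J(x_{\rm pr})-\bar G_J(x_0)\|$. If $F=0$, return $x_{\rm pr}$.
\item Run $\mathrm{pass}(1/16,\,4^{-J}F)$. Let $\delta'$ be its final value of $\delta$.
\item Run $\mathrm{pass}(0,\delta'')$, where $\delta''$ is the point of $[4^{-J}F,F]$ nearest to $\delta'^2/F$.
\item Among $x_{\rm pr}$ and the candidates from both passes, return a point with least $\cL_{2^J}$.
\end{enumerate}

\paragraph{Algorithm 3: $\mathrm{pass}(\alpha,\delta_0)$.}
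All tolerances lie on the grid $\{2^{i/2}F:i\in\mathbb{Z}\}$.
Let $\sigma(\delta)=(\delta/F)^\alpha$, and let $Z\ge1$ be the sum of $\sigma(\delta)$ over grid values in $[\delta_0,F]$.
Initialize $r_1=\dots=r_J=0$, the clock $S=0$, and $\delta=\delta_0$.
Let $m$ be the largest level with $Fh_m^2\le\delta$.
\begin{enumerate}
\item \emph{Start an epoch.} Set $x=z=x_0$, $s=Q=Y=0$, $\sigma=\sigma(\delta)$, $\varepsilon=\delta/\sqrt\sigma$ and $P=\sigma\varepsilon$.
\item \emph{Check.} If $\sum_{k=m+1}^Jr_k\sqrt{h_k}>\delta$ or $Y>2000\,\varepsilon(\sigma+s)$, go to line 7.
\item \emph{Trial.} Set $h=h_m$, $\Gamma=\delta/\sqrt h$, $\lambda=Kh/(\sigma+Kh)$, $\eta=\lambda h/P$, and
\begin{gather*}
y=(1-\lambda)x+\lambda z,\qquad x^+=\Pi\big(y-\eta\bar G_m(y)\big),\qquad g=(y-x^+)/\eta,\\
v=g+\bar G_m(x^+)-\bar G_m(y),\qquad \kappa=\|g\|/\Gamma .
\end{gather*}
If $\|v-g\|\le\frac12\|g\|+13\Gamma$, go to line 5.
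\item \emph{Audit.} For $j=m+1,m+2,\dots$, as long as $Fh_j^{3/2}\le\Gamma\le Fh_j^{-1/2}$:
\begin{itemize}
\item set $r_j\leftarrow\max\{r_j,\|\bar\Delta_j(y)\|,\|\bar\Delta_j(x^+)\|\}$;
\item if $r_j\sqrt{h_j}>\delta+\Gamma h_j$, \emph{abort} the audit and go to line 7.
\end{itemize}
Otherwise the audit is \emph{complete}. If $m=0$, go to line 7. If not, set $m\leftarrow m-1$ and go to line 2.
\item \emph{Check.} If $Q+h\kappa^2>2000(\sigma+s+h)$, go to line 7.
\item \emph{Step.} Draw $\hat X$ at $x^+$ as in \eqref{eq:est}, and then update the records, using
\[
q_k=\min\Big\{1,\ \frac{h\,r_k}{\delta\sqrt{h_k}}+\frac{h\,(1+\kappa/Z)}{h_k^{3/4}}\Big\}.
\]
Let $\hat v=v+\hat X$. Add $h\ip{\hat v}{x^+-z}$ to $Y$, add $h\kappa^2$ to $Q$, and add $h$ to $s$ and to $S$.
Then set $z\leftarrow\Pi(z-h\hat v/(40P))$ and $x\leftarrow x^+$.
If $S<1$, go to line 2.
Otherwise draw three steps of this pass independently, with probabilities proportional to their values of $h$. Stop, with their points $x^+$ as candidates.
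\item \emph{Failure.} Set $\delta\leftarrow\sqrt2\,\delta$. If $\delta>F$, stop with no candidates.
If $Fh_{m+1}^2\le\delta$, set $m\leftarrow m+1$. Go to line 1.
\end{enumerate}
A \emph{step} is a trial which reaches line 6.
Every trial has $Fh_m^2\le\delta\le F$, so $m\le J$. The audit also stays within levels $j\le J$.
The values of $h$ over the steps of a pass sum to at most $2$.

\section{Proofs}
We repeatedly use the following consequence of concavity, valid for $t_0>0$:
\begin{equation}\label{eq:conc}
\omega(t_0)\min\{1,t/t_0\}\le\omega(t)\le\omega(t_0)\max\{1,t/t_0\}.
\end{equation}

\subsection{Proofs for section 2}
\subsubsection{Proposition \ref{prop:est}}
\begin{proof}
The mean of $\hat X$ is the sum of the clipped vectors.
The $k$th has norm at most $r_k$ and lies at distance $e_k$ from $\bar\Delta_k(\theta)$.
Levels above $J$ contribute at most $\tau_J$ to $G-\bar G_m$.
By independence the variance is at most $\sum_k(1/q_k-1)r_k^2$.
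The last claim restates the update.
\end{proof}

\subsection{Proofs for section 4}
\subsubsection{Theorem \ref{thm:upper}}
\begin{proof}
We use Theorem \ref{thm:stage}, which is proved independently in Appendix B.3.
The compute bound follows by summing over stages.
Fix $\ell\le J$ and let $U_j$ be the value of $U$ in stage $j\ge\ell$.
By \eqref{eq:conc}, $U_j\le4^{J-j}U_J$.
Induction from stage $\ell$ gives
\[
\E R(\theta_J)\le C\sum_{j=\ell}^J8^{-(J-j)}U_j\le2CU_J .
\]
For $1\le N\le B$ take $\ell=\lceil\log_2N\rceil$.
Then $h_\ell\le2N/B$, and $h_k\le2n/B$ whenever $n>2^{k-1}$.
So $U_J$ is at most four times the $N$th term in \eqref{eq:rate}.
For $N=0$ take $\ell=0$ and the constant modulus $2\sum_n\psi_n$, which is allowed because the algorithm does not depend on $\omega$.
Then $U_J\le(2+\sqrt2)\sum_n\psi_n\min\{1,\sqrt{n/B}\}$.
\end{proof}

\subsubsection{Theorem \ref{thm:lower}}
We place an independent hard function at each level.
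The function is the classical one of \cite{ny}, smoothed as in \cite{gn} and randomized as in \cite{dg}.
We include a proof of the version we need.

\begin{lemma}\label{lem:hard}
For every integer $T\ge1$ there is a random convex $1$-Lipschitz function $f$ on some $\mathbb{R}^d$, with $40T^{3/2}$-Lipschitz gradient, such that the following holds.
Any algorithm which makes fewer than $T$ value and gradient queries in the unit ball, and outputs a point of that ball, has error at least $1/(4\sqrt T)$ over the ball with probability at least $3/4$.
\end{lemma}
\begin{proof}
Let $\mu=T^{-3/2}/40$ and $d\ge4T^2/\mu^2$, and let $u_1,\dots,u_T$ be independent uniform unit vectors. Put
\[
\phi_j(x)=\max_{i\le j}\{\ip{u_i}{x}-6i\mu\},\qquad
f^{(j)}(x)=\min_{x'}\Big\{\phi_j(x')+\frac{\|x-x'\|^2}{2\mu}\Big\},\qquad f=f^{(T)}.
\]
The Moreau envelope $f^{(j)}$ is convex and $1$-Lipschitz, has $1/\mu$-Lipschitz gradient, and satisfies $\phi_j-\mu\le f^{(j)}\le\phi_j$.
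The minimizing $x'$ lies within $\mu$ of $x$.
If $|\ip{u_i}{x}|\le\mu$ for all $i\ge j$, then $\phi_T=\phi_j$ within distance $2\mu$ of $x$, so $f=f^{(j)}$ near $x$.

We may assume the algorithm queries $x_1,\dots,x_{T-1}$ and outputs $x_T$.
Consider the run in which query $j$ is answered using $f^{(j)}$.
There $x_j$ is independent of $u_j,\dots,u_T$.
By Chebyshev's inequality, with probability at least $3/4$ all $T^2$ numbers $|\ip{u_i}{x_j}|$ for $i\ge j$ and $|\ip{u_i}{u_j}|$ for $i>j$ are at most $\mu$.
On this event the run coincides with the true run, and $f(x_T)\ge-8T\mu=-1/(5\sqrt T)$.
The point $-\sum_iu_i/(2\sqrt T)$ lies in the unit ball and has value at most $-(1-T\mu)/(2\sqrt T)\le-39/(80\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $D=1$, write $\cR=\cR_{\psi,\omega}(B)$, and assume $\cR>0$.

Suppose first that $\tau_J\ge\cR/2$.
Let $\cK=[-\frac12,\frac12]$ and $\cL_n(\theta)=\pm\theta\sum_{B<i\le n}\psi_i$.
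Run the algorithm on both problems with the same randomness.
The runs agree until a query has $n>B$, and by Markov's inequality there is no such query with probability at least $1/2$.
The two regrets at a common output sum to $\tau_J$, so one expected regret is at least $\cR/8$.

Now suppose $\tau_J<\cR/2$.
Put $A_m=\sqrt{h_m}\,\omega(h_m^{3/2})$, $A_{-1}=0$, and $\Phi_m=\sum_{m<k\le J}a_k\sqrt{h_k}$.
Taking $N=0$ or $N=2^m$ in \eqref{eq:rate} shows that $A_m+\Phi_m\ge\cR/2$ for $-1\le m\le J$.
Since $\Phi_J=0$, there is a least $m\ge0$ with $A_m\ge\cR/4$, and then $\Phi_{m-1}\ge\cR/4$.
Let $V=\cR/4000$ and $\vartheta=V/\Phi_{m-1}\le1$.
For each $k\in[m,J]$ with $a_k>0$ set
\[
b_k=\vartheta a_k,\qquad \pi_k=b_k\sqrt{h_k}/V,\qquad T_k=\lceil4\pi_k/h_k\rceil,\qquad D_k=\tfrac15\sqrt{T_kh_k}.
\]
Then $\sum\pi_k=1$, $T_k\le5/h_k$, $\sum D_k^2\le6/25$, and $\sum b_k\le V/\sqrt{h_m}\le\omega(h_m^{3/2})/1000$.

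Let $\cK$ be the product of balls of radii $D_k$. Its diameter is at most $1$.
On the $k$th block of coordinates put $f_k(\theta)=D_kf(\theta^{(k)}/D_k)$, with $f$ drawn independently from Lemma \ref{lem:hard} for $T=T_k$.
Let $\cL_0=0$. Set $\cL_n-\cL_{n-1}=\vartheta\psi_nf_k$ if $2^{k-1}<n\le2^k$ for one of these $k$, and zero otherwise.
Then \eqref{eq:psi} holds and $\cL=\sum b_kf_k$.
Each $\nabla f_k$ has Lipschitz constant at most $200T_k/\sqrt{h_k}\le1000h_m^{-3/2}$.
So at points a distance $t$ apart, $G$ differs by at most $\omega(h_m^{3/2})\min\{1,t/h_m^{3/2}\}\le\omega(t)$.

Let $I_k$ count the queries with $n>2^{k-1}$.
Only these depend on $f_k$, and each can be answered with one query to $f_k$.
A query of cost $n$ adds at most $4n/B$ to $\sum h_kI_k$, so $\sum h_k\E I_k\le2$.
Condition on the other blocks, and apply Lemma \ref{lem:hard} to the algorithm halted just before its $T_k$th such query.
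The error of the original algorithm in $f_k$ is then at least $D_k/(4\sqrt{T_k})=\sqrt{h_k}/20$ with probability at least $3/4-\E I_k/T_k$.
Regret is additive over blocks, so its mean over the random problem is at least
\[
\frac V{20}\sum_k\pi_k\Big(\frac34-\frac{h_k\E I_k}{4\pi_k}\Big)\ge\frac V{80}.\qedhere
\]
\end{proof}

\subsubsection{Corollary \ref{cor}}
\begin{proof}
(i) Take $N=0$ for the upper bound.
For the lower bound take the constant modulus $\sqrt B\sum\psi_n$, for which $N=0$ attains the minimum in \eqref{eq:rate}.
By monotone convergence, $\sqrt B\sum\psi_n\min\{1,\sqrt{n/B}\}$ increases to $\sum\psi_n\sqrt n$.

(ii) A differentiable convex function has a continuous gradient.
So for each $\epsilon>0$ some affine function $\epsilon+L_\epsilon t$ is a modulus for $G$ on $\cK$.
Their infimum is a modulus with $\omega(t)\to0$ as $t\to0$.
For each fixed $N$ this gives $\limsup_B\sqrt B\,\cR_{\psi,\omega}(B)\le D\sum_{n>N}\psi_n\sqrt n$. Let $N\to\infty$.

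(iii) The first term of \eqref{eq:rate} has order $(N/B)^{(1+3\nu)/2}$.
For $p<3/2$ the second has order $B^{1-p}$ for every $N\le B$.
For $p=3/2$ it has order $B^{-1/2}\log B$ when $N\le B^{4/5}$, while for larger $N$ the first term is at least of order $B^{-2/5}$.
For $p>3/2$ it has order $(N+1)^{3/2-p}B^{-1/2}$, and the terms balance at $N\asymp B^{3\nu/(2(p-1)+3\nu)}$.
In the geometric case, a large multiple of $\log B$ for $N$ gives the upper bound.
For the lower bound, either $\rho^{N+1}\ge B^{-\nu}$ and the second term is at least of order $B^{-1/2-\nu}$, or $N$ is at least of order $\log B$.
\end{proof}

\subsection{Proofs for section 5}
This subsection proves Theorem \ref{thm:stage}.
Here $C$ denotes absolute constants which do \emph{not} depend on $K$.
We condition on $x_0$, write $\Lambda=R(x_0)$, and fix a minimizer $x^\star$.

\subsubsection{Compute}
\begin{lemma}\label{lem:cost}
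A pass has expected compute at most $C2^J$.
\end{lemma}
\begin{proof}
We count in units of $2^J$.

\emph{Steps.} The trial costs $2h$.
By line 2 and $\sum_{k\le J}h_k^{1/4}<7$, sampling has expected cost at most $\frac32\sum q_kh_k\le Ch(1+\kappa/Z)$.
By line 5, the steps of a pass satisfy $\sum h\kappa\le\sum h(1+\kappa^2)\le2+2000(Z+2)$.
So steps cost at most $C$ in total.

\emph{Other trials.} Each is followed by a change of $(\delta,m)$, and no pair recurs.
At level $m$ there are $4(J-m)+1$ possible values of $\delta$.
The total cost is at most $\sum_m2h_m(4(J-m)+1)\le C$.

\emph{Audits.} An audit whose last level is $j$ costs at most $4h_j$, so it suffices to show that there are at most $C(J-j+1)$ of these.
The quantity $\Gamma$ lies on the grid and never decreases, and it increases after every complete audit with $m\ge1$.
Hence there are at most two complete audits for each value of $\Gamma$, and level $j$ is audited for only $4(J-j)+1$ values.
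After an abort at $j$ we have $r_j\sqrt{h_j}>\Gamma h_j\ge Fh_j^{5/2}$.
By line 2, every later trial below level $j$ has $\delta>Fh_j^{5/2}$.
Each abort raises $\delta$, so there are at most $5(J-j)+1$ aborts at $j$.
\end{proof}

The remainder of a stage uses at most nine evaluations at level $J$. This proves the compute bound.

\subsubsection{The probe and a single step}
The definition of $U$ and \eqref{eq:conc} give
\begin{equation}\label{eq:facts}
\tau_k\le\frac U{\sqrt{h_k}}\quad(\ell\le k\le J),\qquad
\omega(t)\le\frac U{\sqrt{h_\ell}}+\frac{Ut}{h_\ell^2},\qquad
F\le\omega(1)+2\tau_J\le\frac{4U}{h_\ell^2}.
\end{equation}
Since $\ip{\bar G_J(x_0)}{x_{\rm pr}-x^\star}\le0$, convexity gives $R(x_{\rm pr})\le F+U$.
The function $\cL-\cL_{2^J}$ is $\tau_J$-Lipschitz on $\cK$, so the final selection in a stage loses at most $U$.
If $F\le5KU$, the output therefore has regret at most $(5K+2)U$.
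This includes the case $\ell=J$.
\emph{From now on we assume $F>5KU$.} By \eqref{eq:facts}, $U>0$.

Fix a pass and consider a step.
Let $v^\star=v+G(x^+)-\bar G_m(x^+)$.
The vector $v^\star-G(x^+)=g-\bar G_m(y)$ is an outward normal to $\cK$ at $x^+$. Hence
\begin{equation}\label{eq:subgrad}
\cL(x^+)-\cL(u)\le\ip{v^\star}{x^+-u}\qquad\text{for all }u\in\cK .
\end{equation}
Let $\E_t$ denote expectation given everything before the coins of this step.
Write $\bar v=\E_t\hat v$, $\zeta=\hat v-\bar v$ and $\beta=\tau_J+\sum_{k=m+1}^Je_k$.
Proposition \ref{prop:est} and the tests in lines 2 and 3 give
\begin{equation}\label{eq:moments}
\|\bar v-v^\star\|\le\beta,\qquad
\|\bar v\|\le\Gamma\big(\tfrac32\kappa+14\big),\qquad
\E_t\|\zeta\|^2\le\frac\delta h\sum_{k=m+1}^Jr_k\sqrt{h_k}\le\Gamma^2 .
\end{equation}
Since $h^2\Gamma^2/P=h\varepsilon$, it follows that
\begin{equation}\label{eq:second}
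h^2\|\bar v\|^2/P\le h^2\,\E_t\|\hat v\|^2/P\le\varepsilon h(5\kappa^2+400).
\end{equation}
In sums over steps, $x$ and $z$ denote values before the update.
Expanding $\|z-h\hat v/(40P)-x^\star\|^2$ and telescoping gives, over any initial segment of an epoch,
\begin{equation}\label{eq:ogd}
\sum h\ip{\hat v}{z-x^\star}\le20P+\frac1{80P}\sum h^2\|\hat v\|^2 .
\end{equation}

Finally, fix $k\le J$ and a number $b\ge0$.
A step with $m<k$ and $\|\bar\Delta_k(x^+)\|\le b$ increases $\min\{r_k,b\}$ by $\xi_ke_k$.
This minimum never decreases, and $q_k\ge h\,h_k^{-3/4}$.
Summing over these steps,
\begin{equation}\label{eq:excess}
\E\sum h\,e_k\le b\,h_k^{3/4}.
\end{equation}
The same argument applies to a single epoch, conditionally on its past.
All these sums have a bounded number of terms, since $h\ge2^{-J}$.

\subsubsection{What the audits guarantee}
Define $\Theta\in[5KU,F)$ by $\Theta\,\sigma(\Theta)^2=5KU$.

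\begin{lemma}\label{lem:inv}
Whenever $m<\ell$, we have $\Gamma\le\Theta/\sqrt{h_\ell}$, and hence $\delta<\Theta$.
A trial with $m=\ell$ and $\delta\ge\Theta$ passes the test in line 3.
\end{lemma}
\begin{proof}
Let $\Theta'=\Theta/\sqrt2$. Then $\Theta'\ge\Theta'\sigma(\Theta')^{3/2}\ge2^{-1/2-\alpha}\,5KU\ge3KU$.
We claim that a trial with $m\le\ell$ and $\Gamma>\Theta'/\sqrt{h_\ell}$ satisfies
\begin{equation}\label{eq:real}
\|\bar G_\ell(x^+)-\bar G_\ell(y)\|\le\Gamma+\tfrac13\|g\| .
\end{equation}
Indeed $\delta>\Theta'\sqrt{h/h_\ell}$, so $\sigma\ge\sigma(\Theta')\,h/h_\ell$.
Since $\lambda\le Kh/\sigma$,
\[
\eta\le\frac K\Gamma\Big(\frac h\sigma\Big)^{3/2}\le\frac{Kh_\ell^2}{\Theta'\sigma(\Theta')^{3/2}}\le\frac{h_\ell^2}{3U}.
\]
By \eqref{eq:facts}, the left side of \eqref{eq:real} is at most $\omega(\eta\|g\|)+2\tau_\ell\le3U/\sqrt{h_\ell}+\|g\|/3$.
This proves the claim, and with it the second assertion.

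We prove the first assertion by induction over changes of $(\delta,m)$.
At the start, and after a failure which leaves $m$ unchanged, we have $\delta<4Fh_m^2$.
If $m<\ell$, then $\Gamma<\sqrt2Fh_\ell^{3/2}\le6U/\sqrt{h_\ell}$, as required.
A failure which raises $m$ leaves $\Gamma$ unchanged.

It remains to consider a complete audit at a level $m\le\ell$, after which $\Gamma$ grows by $\sqrt2$.
Suppose that $\Gamma>\Theta'/\sqrt{h_\ell}$ during this audit.
If $m=\ell$, then \eqref{eq:real} contradicts the failure of the test.
If $m<\ell$, then \eqref{eq:facts} and the induction hypothesis give $Fh_\ell^{3/2}\le\Gamma\le Fh_\ell^{-1/2}$, so the audit covered levels $m+1,\dots,\ell$.
At both $y$ and $x^+$,
\[
\|\bar G_\ell-\bar G_m\|\le\Gamma\sum_{j=m+1}^\ell\big(2^{-(j-m)/2}+\sqrt{h_j}\big)<6\Gamma .
\]
With \eqref{eq:real} this gives $\|v-g\|\le13\Gamma+\|g\|/3$, again a contradiction.
\end{proof}

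\subsubsection{The tolerance stops growing}
Let $\delta_{\rm end}$ be the final value of $\delta$, and let $\bar\delta=\max\{\delta_0,\Theta,\Lambda/K\}$.

\begin{lemma}\label{lem:stop}
Given its past, an epoch with $\delta\ge\bar\delta$ reaches line 7 with probability at most $1/4$.
Consequently $\E\,\delta_{\rm end}^2\le4\bar\delta^2$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:inv}, $m\ge\ell$ throughout the epoch and no audit starts at level $\ell$.
In particular none starts at level $0$.
Also $\sum_{k>m}r_k\sqrt{h_k}\le U\le\delta$, since $r_k\le a_k$.
So the record check passes and no audit aborts.
Only the checks on $Y$ and $Q$ can cause failure.
Consider the epoch run with these two checks switched off.
It suffices to show that, with probability at least $3/4$, every initial segment satisfies $Y\le2000\varepsilon(\sigma+s)$ and $Q\le2000(\sigma+s)$.

With maxima taken over initial segments, define
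\[
\Xi=\sum h\beta+\max\Big|\sum h\ip{\zeta}{z-x^\star}\Big|+\max\Big|\sum h\ip{\zeta}{x^+-z}\Big|+\frac1P\sum h^2\|\zeta\|^2 .
\]
By \eqref{eq:excess} with $b=a_k$, we have $\E\sum h\beta\le3U$.
By \eqref{eq:moments}, $\E\sum h^2\|\zeta\|^2\le2\delta U$.
Doob's inequality bounds the mean of each maximum by $2\sqrt{2\delta U}$.
Since $P=\delta\sqrt\sigma$ and $U/(\delta\sigma)\le1/(5K)$,
\[
\E\,\Xi/P\le11\sqrt{U/(\delta\sigma)}\le1/4 .
\]
So $\Xi\le P$ with probability at least $3/4$. We work on this event.

In each step $\|v^\star-v\|\le\tau_m\le\Gamma$. Line 3 therefore gives
\[
\ip{v^\star}{g}\ge\Gamma^2(\kappa^2/2-14\kappa)\ge\Gamma^2(\kappa^2/4-196).
\]
The identity $\lambda(x^+-z)+(1-\lambda)(x^+-x)=-\eta g$, together with \eqref{eq:subgrad} at $u=x$, gives
\[
h\ip{v^\star}{x^+-z}\le-\frac{h^2}P\ip{v^\star}{g}+\frac\sigma K\big(\cL(x)-\cL(x^+)\big).
\]
Sum over an initial segment and use $\sigma\Lambda/K\le\sigma\delta\le P$:
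\begin{equation}\label{eq:energy}
\sum h\ip{v^\star}{x^+-z}+\frac\varepsilon4Q\le P+196\,\varepsilon s .
\end{equation}
Replacing $v^\star$ by $\hat v$ changes the sum by at most $\Xi$, so $Y\le2\sigma\varepsilon+196\varepsilon s$.
Next, $\ip{v^\star}{x^+-x^\star}\ge0$ by \eqref{eq:subgrad}.
Using \eqref{eq:ogd}, \eqref{eq:second} and $\|\hat v\|^2\le2\|\bar v\|^2+2\|\zeta\|^2$,
\[
-\sum h\ip{v^\star}{x^+-z}\le\sum h\ip{v^\star}{z-x^\star}\le20P+\frac\varepsilon{40}(5Q+400s)+\Xi .
\]
Adding this to \eqref{eq:energy} yields $Q\le8(22\sigma+206s)$. Both checks pass.

Let $\delta_1\le\sqrt2\,\bar\delta$ be the least grid value not below $\bar\delta$.
Then $\Pr(\delta_{\rm end}\ge2^{i/2}\delta_1)\le4^{-i}$, so $\E\,\delta_{\rm end}^2\le\delta_1^2\sum_{i\ge0}2^{-i}\le4\bar\delta^2$.
\end{proof}

\subsubsection{The candidates are accurate}
Let $\varepsilon_{\rm end}=F(\delta_{\rm end}/F)^{1-\alpha/2}$, the value of $\varepsilon$ corresponding to $\delta_{\rm end}$.
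Let $R_{\min}$ be the least regret among $x_{\rm pr}$ and the candidates of the pass.

\begin{lemma}\label{lem:sound}
For every $\bar\varepsilon\in(0,\infty]$,
\[
\E\big[R_{\min}\mathbf{1}\{\varepsilon_{\rm end}\le\bar\varepsilon\}\big]\le C\big(W+U+Z\Theta h_\ell^{1/4}\big),
\qquad\text{where } W=\E\min\{\varepsilon_{\rm end},\bar\varepsilon\}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal{T}$ be the set of steps in epochs with $\varepsilon\le\bar\varepsilon$.
The values of $\varepsilon$ in these epochs grow geometrically, so their sum has mean at most $CW$.
Call a step \emph{$k$-bad} if $m<k\le\ell$ and $\|\bar\Delta_k(x^+)\|>\Theta/\sqrt{h_k}$.
Call it \emph{good} if it is not $k$-bad for any $k$.
All these properties are determined before the coins of the step.

\emph{The certificate.}
Before the last step of an epoch, $Y\le6000\varepsilon$.
The last step adds at most $h\|\hat v\|\le P+h^2\|\hat v\|^2/(4P)$.
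With \eqref{eq:ogd}, the steps of an epoch satisfy
\[
\sum h\ip{\hat v}{x^+-x^\star}\le6000\varepsilon+21P+\frac1P\sum h^2\|\hat v\|^2 .
\]
By \eqref{eq:second} and $Q\le6000$, the right side has conditional mean at most $C\varepsilon$. Hence
\begin{equation}\label{eq:cert}
\E\sum_{\mathcal{T}}h\ip{\bar v}{x^+-x^\star}\le CW .
\end{equation}

\emph{Good steps.}
Apply \eqref{eq:excess} with $b=\Theta/\sqrt{h_k}$ for $k\le\ell$ and with $b=a_k$ for $k>\ell$:
\begin{equation}\label{eq:good}
\E\sum_{\rm good}h\beta\le3U+7\Theta h_\ell^{1/4}.
\end{equation}

\emph{Bad steps.}
If a $k$-bad step has $\xi_k=1$, then $r_k\sqrt{h_k}>\Theta$ afterwards.
By Lemma \ref{lem:inv} and line 2, this step is the last of its epoch, and no later step of the pass has $m<k$.
So this happens at most once, and $\E\sum_{k\text{-bad}}q_k\le1$.
A $k$-bad step with $q_k=1$ is the last of its epoch, and $h\kappa^2\le6000$ gives $h\|\bar v\|\le\delta\sqrt h(\frac32\kappa+14)\le C\varepsilon$.
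For a $k$-bad step with $q_k<1$, Lemma \ref{lem:inv} gives
\[
h\|\bar v\|\le14\,\Gamma Z\,h(1+\kappa/Z)\le14\,Z\Theta h_\ell^{-1/2}h_k^{3/4}q_k .
\]
Summing over $k\le\ell$,
\begin{equation}\label{eq:bad}
\E\sum_{\mathcal{T},\,\rm bad}h\|\bar v\|\le C\big(W+Z\Theta h_\ell^{1/4}\big).
\end{equation}
On good steps use $R(x^+)\le\ip{\bar v}{x^+-x^\star}+\beta$, and on bad steps use $0\le\ip{\bar v}{x^+-x^\star}+\|\bar v\|$.
Then \eqref{eq:cert}--\eqref{eq:bad} give
\begin{equation}\label{eq:avg}
\E\sum_{\mathcal{T},\,\rm good}hR(x^+)\le C\big(W+U+Z\Theta h_\ell^{1/4}\big).
\end{equation}

\emph{Bad steps are rarely drawn.}
Let $S_k$ be the sum of $h$ over $k$-bad steps.
Consider the process which equals $\exp(h_k^{-3/4}\sum h)$, summed over the $k$-bad steps so far, until one of them has $\xi_k=1$, and equals zero from then on.
It is a nonnegative supermartingale because $q_k\ge h\,h_k^{-3/4}$.
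The detected step has $h\le h_k^{3/4}$, so the maximal inequality gives $\Pr(S_k>(t+1)h_k^{3/4})\le e^{-t}$.
By Minkowski's inequality, $S_{\rm bad}=\sum_{k\le\ell}S_k$ satisfies $\E S_{\rm bad}^3\le Ch_\ell^{9/4}$.
By \eqref{eq:facts}, $(F+U)\,\E S_{\rm bad}^3\le CU$.

\emph{Conclusion.}
If the pass stops in line 7, then $R_{\min}\le F+U\le\varepsilon_{\rm end}+U$.
Otherwise $S\ge1$.
Bound $R_{\min}$ by the total regret of the good candidates if there are any, and by $F+U$ if there are none.
Its mean over the three draws is then at most
\[
3\sum_{\rm good}hR(x^+)+(F+U)S_{\rm bad}^3 .
\]
When $\varepsilon_{\rm end}\le\bar\varepsilon$, every step belongs to $\mathcal{T}$.
Regret is nonnegative, so \eqref{eq:avg} completes the proof.
\end{proof}

\subsubsection{Theorem \ref{thm:stage}}
\begin{proof}
Let $\mathcal{A}$ be the event that the first pass ends with $\varepsilon_{\rm end}\le U$.

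In the first pass $\alpha=1/16$, so $Z\le C$.
By \eqref{eq:facts},
\[
\Theta=5KU\Big(\frac F{5KU}\Big)^{1/9}\le5KU\,h_\ell^{-2/9}.
\]
Lemma \ref{lem:sound} with $\bar\varepsilon=U$ gives $\E[R_{\min}\mathbf{1}_{\mathcal{A}}]\le CKU$ for this pass.
Moreover $\delta_0=4^{-J}F\le4U$ and $\Theta^2/F=F(5KU/F)^{16/9}\le5KU$.
Using Lemma \ref{lem:stop} and $\min\{F,t^2/F\}\le t$,
\begin{equation}\label{eq:start}
\E\,\delta''\le4U+\min\{F,\,4\bar\delta^2/F\}\le C(KU+\Lambda/K).
\end{equation}

In the second pass $\alpha=0$, so $\Theta=5KU$, $\varepsilon=\delta$ and $Z=1+2\log_2(F/\delta'')$.
Outside $\mathcal{A}$ we have $(\delta'/F)^{31/32}>U/F$, and hence $\delta''/F\ge(U/F)^3\ge(h_\ell^2/4)^3$.
Therefore $Zh_\ell^{1/4}\le C$ outside $\mathcal{A}$.
Condition on such an outcome of the first pass.
Lemma \ref{lem:sound} with $\bar\varepsilon=\infty$ and Lemma \ref{lem:stop} show that the second pass has $\E R_{\min}\le C(\delta''+KU+\Lambda/K)$.

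Combine the two cases, use \eqref{eq:start}, and add the loss $U$ from the final selection.
The output has expected regret at most $C_1(KU+\Lambda/K)$, where $C_1$ is absolute and does not depend on $K$.
Choosing $K=\max\{400,8C_1\}$ proves the theorem.
\end{proof}

\end{document}
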